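\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\LAG}{\textup{DUAL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Sharp duality gap bounds for a Lagrangian hierarchy that admits decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mixed integer programs whose blocks share $n$ binary variables, level $k$ of the M-Lagrangian hierarchy of Cifuentes, Dey and Xu dualizes the agreement of all monomials of degree at most $k$. They proved that level $n$ has zero duality gap, and bounded the gap at level $k=tn$ for packing and covering problems. Their covering bound grows linearly with the number of blocks. We show that the worst-case ratio for covering problems, over any number of blocks, is $\Theta(\min\{n,n^2/k^2\})$ at every level. As $n\to\infty$ it is at most $(1+t^2)^2/(4t^2)$, and this constant is exact for $0<t\le\sqrt2-1$. For two-block packing and covering problems we replace the term $1-t$ in their bounds by a quantity that is at most $(1-t)^2$, and we prove a similar result for tree decompositions. Finally, for covering problems with costs on the shared variables only, we show that the duality gap is already zero at level $(4/5+o(1))n$, and can be positive at level $(2/3-o(1))n$.
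\end{abstract}

\section{Introduction}
Consider a mixed integer program (MIP) made of $Z\ge2$ blocks, or scenarios, which share $n$ binary variables:
\begin{equation}\label{prob}
\begin{aligned}
\OPT:=\min\ &\sum_{i\in[Z]}\iprod{c^{(i)}}{x^{(i)}}+\iprod{d^{(i)}}{y^{(i)}}\\
\text{s.t. }&(x^{(i)},y^{(i)})\in\CX^{(i)},\ \forall i\in[Z],\\
&x^{(1)}=\dots=x^{(Z)}\in\{0,1\}^n.
\end{aligned}
\end{equation}
The set $\CX^{(i)}$ consists of the solutions of a rational system $A^{(i)}x+B^{(i)}y\le b^{(i)}$ with $x$ binary and $y\ge0$ mixed-integer. We assume that (\ref{prob}) is feasible and that the objective of each block is bounded below.

Cifuentes, Dey and Xu~\cite{CDX} proposed to dualize the equations
\[
\prod_{j\in S}x^{(1)}_j=\prod_{j\in S}x^{(i)}_j,\qquad\forall i\in[Z],\ \forall S\subseteq[n]\text{ with }|S|\le k.
\]
This gives level $k$ of their \emph{M-Lagrangian dual}, whose value we denote by $\LAG_k$. At every level the relaxation splits into one problem per block. They proved that $\LAG_n=\OPT$ and that, with $t=k/n$,
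\begin{align}
\OPT&\le\big(1+(Z-1)(1-t)\big)\cdot\LAG_k&&\text{for covering problems},\label{oldcov}\\
\LAG_k&\ge\Big(1+\frac{(Z-1)(1-t)}{Z-1+(1-t)}\Big)\cdot\OPT&&\text{for packing problems}.\label{oldpack}
\end{align}
(For packing problems both values are non-positive.) They left the tightness of these bounds open. Observe that (\ref{oldcov}) is unbounded as $Z$ grows, even at level $n-1$. This raises the question studied here: \emph{How much of the duality gap is really closed at level $k$?} We obtain the following answers.

(1.) Two blocks: For large $n$ the term $1-t$ in (\ref{oldcov}) and (\ref{oldpack}) can be replaced by an explicit $\gamma(t)\le(1-t)^2$. Hence neither bound is tight for any fixed $0<t<1$; see Section~\ref{sec:two}.

(2.) Any number of blocks: Our main result determines the worst-case ratio for covering problems. It is $\Theta(\min\{n,n^2/k^2\})$ for all $k$. As $n\to\infty$ it is at most $(1+t^2)^2/(4t^2)$, with equality for $t\le\sqrt2-1$; see Section~\ref{sec:sharp}.

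(3.) Earlier strong duality: For covering problems with $d^{(i)}=0$, the first level that guarantees zero duality gap lies between $2n/3$ and $4n/5$, up to lower-order terms; see Section~\ref{sec:zero}.

(4.) General MIPs: For tree decompositions with large separators we obtain bounds in terms of $(1-t)^2$; see Section~\ref{sec:general}.

Section~\ref{sec:end} lists what remains open. All proofs are in the Appendix.

\emph{Literature Survey.} Level one is the dual decomposition of Car{\o}e and Schultz~\cite{CS}, and the proofs of (\ref{oldcov}) and (\ref{oldpack}) build on~\cite{DMW}. Since~\cite{CDX} appeared, Zhang and Jiang~\cite{ZJ} have obtained strong duality for mixed-integer shared variables. Angulo and Dey~\cite{AD} have compared families of redundant constraints by the number of rows needed to close the gap, using lower bounds on threshold degree. Dey, Molinaro and Xu~\cite{DMX} have analyzed dual decomposition on random packing instances. We know of no earlier improvement of (\ref{oldcov}) or (\ref{oldpack}).

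Our tools come from other areas. Distributions with equal low-degree moments are studied in~\cite{BIVW} under the name bounded indistinguishability. A rate of order $(1-t)^2$ is known for additive polynomial approximation of functions of low sensitivity~\cite{IVX}. The truncation in Lemma~\ref{lem:channel}(a) adapts van Dam's quantum oracle interrogation~\cite{vD}. Charging zeros and ones at reciprocal rates, as in Lemma~\ref{lem:channel}(b), is an idea from the quantum adversary method; see~\cite{BY}. We also use the Chebyshev approximation of OR~\cite{NS}, conditioning to reduce correlations~\cite{BRS}, a two-point case of Personick's estimator~\cite{Per}, and interpolation nodes modelled on those of \v{S}palek~\cite{Spa}.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For $x\in\{0,1\}^n$ let $|x|=\sum_jx_j$, $\sigma_j=1-2x_j$, $\chi_S=\prod_{j\in S}\sigma_j$ and $\chi=\chi_{[n]}$. The symbols $\le$, $\vee$, $\wedge$ act entry-wise. All $o(1)$ terms refer to $n\to\infty$ and are uniform over instances.

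\section{M-Lagrangian dual for two-stage problems.}

\subsection{Primal characterization.}
Let $c=\sum_ic^{(i)}$ and $f_i(x)=\min\{\iprod{d^{(i)}}{y}:(x,y)\in\CX^{(i)}\}$, with $\min\emptyset=\infty$. Call distributions on $\{0,1\}^n$ \emph{$k$-matching} if they give the same expectation to every polynomial of degree at most $k$. By linear programming duality, as in~\cite{CDX},
\begin{equation}\label{primal}
\LAG_k=\min\Big\{\iprod{c}{\bar x}+\sum_{i\in[Z]}\E_{\mu_i}f_i\ :\ \mu_1,\dots,\mu_Z\text{ are $k$-matching}\Big\},
\end{equation}
where $\bar x$ is the common mean of the $\mu_i$.

We keep the sign conventions of~\cite{CDX}. In a \emph{covering} instance $c^{(i)},d^{(i)}\ge0$ and $A^{(i)},B^{(i)},b^{(i)}\le0$, so each $f_i$ is non-negative and non-increasing. In a \emph{packing} instance all these signs are reversed. For packing we need the assumption under which (\ref{oldpack}) was proved.

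\begin{assumption}\label{asp}
(Relatively complete recourse) The functions $f_1,\dots,f_Z$ are finite on the same set.
\end{assumption}

The analysis in~\cite{CDX} uses the fact that the $\mu_i$ agree exactly on any $k$ coordinates. We instead observe all $n$ coordinates through a noisy channel. If the output probabilities are close to polynomials of degree $k$ in the input, then all blocks produce nearly the same output distribution, and we round this common output.

\subsection{Improved bounds for two blocks.}\label{sec:two}
Define
\[
\gamma(t):=\max_{0<p\le1}\Big(\sqrt{1-p}-\frac{t}{2\sqrt p}\Big)_+^2 .
\]

\begin{theorem}\label{thm:two}
Let $Z=2$ and $k/n\to t\in(0,1]$. Every covering instance satisfies
\[
\OPT\le(1+\gamma(t)+o(1))\cdot\LAG_k.
\]
Under Assumption~\ref{asp}, every packing instance satisfies
\[
\LAG_k\ge\Big(1+\frac{\gamma(t)}{1+\gamma(t)}+o(1)\Big)\cdot\OPT.
\]
\end{theorem}

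The proof is in Appendix~\ref{app:two}. Since $1/(2\sqrt p)\ge\sqrt{1-p}$, we have $\gamma(t)\le(1-t)^2$. The order of the bounds improves at both ends: $\gamma(t)\sim(1-t)^2/2$ as $t\to1$, and $1-\gamma(t)\sim3(t/2)^{2/3}$ as $t\to0$. At $t=1/2$ the covering factor drops from $3/2$ to less than $1.148$, and the packing factor from $4/3$ to less than $1.129$.

\subsection{Sharp bounds for covering problems with many blocks.}\label{sec:sharp}
Let $\Gamma(n,k)$ be the least number such that $\OPT\le\Gamma(n,k)\cdot\LAG_k$ for all covering instances with $n$ shared variables and any number of blocks. Let
\[
\rho(t):=\frac{(1+t^2)^2}{4t^2}=1+\frac{(1-t^2)^2}{4t^2}.
\]

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For all $1\le k\le n$ we have $\Gamma(n,k)=\Theta(\min\{n,n^2/k^2\})$, with absolute constants.
\item[(b)] If $k/n\to t\in(0,1]$, then $\limsup\Gamma(n,k)\le\rho(t)$.
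\item[(c)] If $k/n\to t\in(0,\sqrt2-1]$, then $\lim\Gamma(n,k)=\rho(t)$.
\end{enumerate}
\end{theorem}

For example, at level $n/3$ the bound (\ref{oldcov}) is $(2Z+1)/3$, whereas the worst case over all $Z$ tends to exactly $25/9$. Part (a) also shows that the first $\sqrt n$ levels improve the worst case of classical dual decomposition by at most a constant factor. The upper bounds are proved in Appendix~\ref{app:upper}. The lower bounds, proved in Appendix~\ref{app:lower}, use unit costs and one set covering inequality per block.

\subsection{Strong duality before the last level.}\label{sec:zero}

\begin{theorem}\label{thm:zero}
There is an absolute constant $C$ with the following property. If $k\ge4n/5+C\sqrt n\log n$, then $\LAG_k=\OPT$ for every covering instance with $d^{(i)}=0$ for all $i$. If $1\le k\le2n/3-C\sqrt n\log n$, then $\LAG_k<\OPT$ for some such instance.
\end{theorem}

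The proof is in Appendix~\ref{app:zero}.

\begin{remark}
The hypothesis $d^{(i)}=0$ is needed. Any non-increasing $f:\{0,1\}^n\to\mathbb{Q}_+$ is the value function of the covering block $y\ge f(u)(1-\sum_{j:u_j=0}x_j)$, $\forall u\in\{0,1\}^n$. Take unit costs $c$, let $f_1(x)=n-|x|+\mathbf 1[x\ne0]$, and let block $2$ only require $|x|\ge1$. Then $\OPT=n+1$. The uniform distributions on even and on odd $|x|$ show that $\LAG_{n-1}\le n+1-2^{1-n}$.
\end{remark}

\section{M-Lagrangian dual for general MIPs.}\label{sec:general}
As in~\cite{CDX}, let the blocks now be the bags $\CQ_i$ of a tree decomposition, and let all shared variables be binary. Block $i$ has a copy $x^{(i)}\in\CX^{(i)}$ of the variables in $\CQ_i$. The value $\LAG_k$ is the least expected cost of distributions $\mu_i$ on $\CX^{(i)}$ such that, for each edge $(i,j)$ of the tree, $\mu_i$ and $\mu_j$ are $k$-matching on $\CQ_{ij}=\CQ_i\cap\CQ_j$. Let $n=\max|\CQ_{ij}|\ge k$, and let $\tau$ be the largest number of bags containing one variable. Put
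\[
\xi:=\bigg(1-\frac{k-1}{n}+2\sqrt{\frac{\ln(2\tau n)}{n}}\bigg)^2+\frac1n .
\]

\begin{theorem}\label{thm:tree}
Any such distributions $\mu_i$ have a coupling in which $\E\min_{i:v\in\CQ_i}x^{(i)}_v\ge(1-\xi)\bar x_v$ for every shared variable $v$. Consequently, $\OPT\le(1+(\tau-1)\xi)\cdot\LAG_k$ for covering instances, and $\OPT\le(1-\xi)\cdot\LAG_k$ for packing instances.
\end{theorem}

The general covering bound of~\cite{CDX} has the same form, with $1-1/\vartheta_k$ in place of $\xi$. Here $\vartheta_k$ is the value of a fractional cover of the variables by sets that meet each $\CQ_{ij}$ in at most $k$ elements. Thus $1-1/\vartheta_k\ge1-t$, while $\xi=(1-t)^2+o(1)$ whenever $\log\tau=o(n)$. We make no such comparison for packing problems on general trees. For two-stage packing problems, however, (\ref{oldpack}) improves for every $Z$.

\begin{proposition}\label{prop:pack}
Let $k/n\to t\in(0,1]$. Under Assumption~\ref{asp}, every packing instance (\ref{prob}) satisfies, uniformly in $Z$,
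\[
\LAG_k\ge\Big(1+\frac{(Z-1)(1-t)^2}{Z-1+(1-t)^2}+o(1)\Big)\cdot\OPT .
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:tree}.

\section{Concluding remarks}\label{sec:end}
For two-stage covering problems, any fixed fraction of the hierarchy gives a constant ratio, however many scenarios there are. Our improvements concern large $n$, and for small $n$ the bounds of~\cite{CDX} may be better. Three questions remain open. We do not know the limit of $\Gamma(n,k)$ for $\sqrt2-1<t<1$. We do not know whether $\gamma(t)$ is optimal for two blocks, since our lower bounds use exponentially many blocks. We also do not know where in $[2/3,4/5]$ the threshold of Theorem~\ref{thm:zero} lies.

\begin{thebibliography}{99}
\bibitem{AD} G. Angulo and S. S. Dey. Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665, 2026.
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
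\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.
\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
\bibitem{CS} C. C. Car{\o}e and R. Schultz. Dual decomposition in stochastic integer programming. \emph{Oper. Res. Lett.} 24, 1999.
\bibitem{CDX} D. Cifuentes, S. S. Dey and J. Xu. Lagrangian dual with zero duality gap that admits decomposition. arXiv:2411.12085, 2024. Conference version in IPCO, 2025.
\bibitem{vD} W. van Dam. Quantum oracle interrogation: getting all information for almost half the price. FOCS, 1998.
\bibitem{DMW} S. S. Dey, M. Molinaro and Q. Wang. Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs. \emph{Math. Oper. Res.} 43, 2018.
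\bibitem{DMX} S. S. Dey, M. Molinaro and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.
\bibitem{DHHM} C. D\"urr, M. Heiligman, P. H{\o}yer and M. Mhalla. Quantum query complexity of some graph problems. \emph{SIAM J. Comput.} 35, 2006. Numbering as in arXiv:quant-ph/0401091.
\bibitem{IVX} P. Ivanisvili, R. Vershynin and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.
\bibitem{KLS} R. Koekoek, P. A. Lesky and R. F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.
\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.
\bibitem{Per} S. D. Personick. Application of quantum estimation theory to analog communication over quantum channels. \emph{IEEE Trans. Inform. Theory} 17, 1971.
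\bibitem{Spa} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem{ZJ} P. Zhang and R. Jiang. Generalized dual decomposition. arXiv:2605.14273, 2026.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}
\medskip

In the proofs of upper bounds, $\mu_1,\dots,\mu_Z$ denotes an optimal solution of (\ref{primal}).

\section{Polynomial approximation of channels}

\begin{lemma}\label{lem:cheb}
There are univariate polynomials $N^-$ and $N$, of degrees at most $\lceil\sqrt n\rceil$ and $O(\sqrt n\log n)$, such that $N^-(0)=N(0)=1$, and $-1\le N^-\le0$ and $|N|\le n^{-10}$ on $[1,n]$.
\end{lemma}
\begin{proof}
Let $P(v)$ be the Chebyshev polynomial of degree $r=\lceil\sqrt n\rceil$ evaluated at $1+2(1-v)/n$. Then $|P|\le1$ on $[1,n]$ and $P(0)\ge1+2r^2/n\ge3$. Take $N^-=(P-1)/(P(0)-1)$ and $N=(P/P(0))^{\lceil10\log_3n\rceil}$.
\end{proof}

Fix $\epsilon>0$. For an integer $0\le d=O(n)$ and $s=\lceil\epsilon n\rceil$, define the de la Vall\'ee Poussin mean of a function $g$ analytic near the closed unit disc:
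\[
\Lambda g=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{\mathrm i\omega})V(\omega)\,d\omega,\qquad
V(\omega)=\frac{\sin^2((d+s)\omega/2)-\sin^2(d\omega/2)}{s\sin^2(\omega/2)} .
\]

\begin{lemma}\label{lem:filter}
We have $\int|V|=O(1)$, and the following hold.
\begin{enumerate}
\item[(a)] If $g_x(z)=\prod_jF_j(\sigma_jz)$, where the $F_j$ have real Taylor coefficients, then $\Lambda g_x$ is a real polynomial in $x$ of degree less than $d+s$.
\item[(b)] Suppose that $|g|\le|g(1)|$ on the unit circle, and that $g(e^{\mathrm i\omega})=g(1)\exp(\mathrm i\ell\omega+O(n\omega^2))$ with $0\le\ell\le d$. Then $\Lambda g=g(1)(1+O(n^{-1/3}))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fej\'er's identity reads $\sin^2(m\omega/2)/\sin^2(\omega/2)=\sum_l(m-|l|)_+e^{\mathrm il\omega}$. It gives $\frac1{2\pi}\int|V|\le(2d+s)/s$. It also gives $\Lambda z^l=1$ for $0\le l\le d$ and $\Lambda z^l=0$ for $l\ge d+s$. The coefficient of $z^l$ in $g_x$ has degree at most $l$ in $x$, which proves (a).

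For (b), compare $g/g(1)$ with $z^{\lfloor\ell\rfloor}$. They differ by $O(n^{-1/3})$ when $|\omega|\le n^{-2/3}$. On the remaining range they differ by at most $2$, and $|V|\le\pi^2/(s\omega^2)$ has integral $O(n^{-1/3})$ there.
\end{proof}

A \emph{product channel} maps $x$ to a random binary vector $u$ with law $W(u|x)=\prod_jW_j(u_j|x_j)$. Its \emph{overlaps} are
\[
\theta_j=\sum_{b\in\{0,1\}}\sqrt{W_j(b|0)W_j(b|1)}\in[0,1].
\]
We write $\mu W$ for the law of $u$ when $x$ has law $\mu$.

\begin{lemma}\label{lem:channel}
Let $W$ be a product channel on at most $n$ bits.
\begin{enumerate}
\item[(a)] If $\epsilon>0$, $\sum_j(1-\theta_j)+\epsilon n\le k$, and $\mu,\mu'$ are $k$-matching, then $\mu W$ and $\mu'W$ have total variation distance at most $2e^{-\epsilon^2n/4}$.
\item[(b)] Fix $\epsilon>0$ and $K\ge1$. Let $\kappa_j\in[1/K,K]$, let $0\le D\le n$, and put
\[
L(x)=\sum_j(1-\theta_j)\big(\kappa_jx_j+\kappa_j^{-1}(1-x_j)\big).
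\]
For large $n$ there are non-negative polynomials $\widetilde W(u|\cdot)$ of degree at most $D+\epsilon n$ such that $\sum_u|\widetilde W(u|x)-W(u|x)|$ is $O(1)$ for all $x$, and is $O(n^{-1/3})$ when $L(x)\le D$. The constants depend only on $\epsilon$ and $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two unit vectors $\sqrt{W_j(\cdot|x_j)}\in\mathbb R^2$ have inner product $\theta_j$. So they can be written as $\sqrt{1-q_j}\,e_j+\sigma_j\sqrt{q_j}\,e_j'$, where $q_j=(1-\theta_j)/2$ and $e_j,e'_j$ are orthonormal. Taking tensor products gives
\[
\phi(x):=\sqrt{W(\cdot|x)}=\sum_S\sqrt{\pi(S)}\,\chi_S(x)\,e_S .
\]
Here the $e_S$ are orthonormal, and $\pi$ is the law of a set that contains each $j$ independently with probability $q_j$. Replace each $\chi_S$ by a real polynomial $\tilde\chi_S$ to obtain $\tilde\phi$, and let $\widetilde W(u|x)=\tilde\phi_u(x)^2$. By Cauchy--Schwarz,
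\begin{equation}\label{eq:CS}
\sum_u|\widetilde W(u|x)-W(u|x)|\le\eta(x)\big(1+\|\tilde\phi(x)\|\big),
\end{equation}
where $\eta(x)^2=\|\tilde\phi(x)-\phi(x)\|^2=\E_{S\sim\pi}(\tilde\chi_S(x)-\chi_S(x))^2$.

(a) Let $\tilde\chi_S=\chi_S$ if $|S|\le k/2$, and $\tilde\chi_S=0$ otherwise. Then $\|\tilde\phi\|\le1$, and $\eta^2=\pi(|S|>k/2)\le e^{-\epsilon^2n/2}$ by Hoeffding's inequality. Since $\widetilde W$ has degree at most $k$, we have $\mu\widetilde W=\mu'\widetilde W$. The claim follows from (\ref{eq:CS}).

(b) Let $r_j=(\kappa_j-1)/(\kappa_j+1)$ and
\[
g_{S,x}(z)=\prod_{j\in S}\frac{\sigma_jz+r_j}{1+r_j\sigma_jz}.
\]
This function has modulus one on the unit circle, and $g_{S,x}(1)=\chi_S(x)$. The logarithmic derivative of factor $j$ at $z=1$ is $(1-r_j^2)/(1+r_j\sigma_j)^2$. This equals $\kappa_j$ if $x_j=1$ and $\kappa_j^{-1}$ if $x_j=0$. Let $\ell_S(x)$ be the sum of these numbers over $j\in S$. As the $|r_j|$ are bounded away from $1$,
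\[
g_{S,x}(e^{\mathrm i\omega})=\chi_S(x)\exp\big(\mathrm i\ell_S(x)\omega+O(n\omega^2)\big).
\]
Take $\tilde\chi_S(x)=\Lambda g_{S,x}$ with $d=\lceil D/2+\epsilon n/8\rceil$ and $s=\lceil\epsilon n/8\rceil$. By Lemma~\ref{lem:filter}, $\widetilde W$ has the required degree, $\tilde\chi_S=O(1)$ everywhere, and $\tilde\chi_S(x)=\chi_S(x)+O(n^{-1/3})$ if $\ell_S(x)\le d$. Now $\E_S\ell_S(x)=L(x)/2$. So if $L(x)\le D$, Hoeffding's inequality gives $\ell_S(x)\le d$ with probability $1-e^{-\Omega(n)}$. Apply (\ref{eq:CS}).
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{lemma}\label{lem:mmse}
Let $p,\theta\in(0,1)$, and let $x$ be a bit with mean $p$. Some binary channel with overlap $\theta$ has $\E\Var(x|u)=p(1-p)\theta^2$.
\end{lemma}
\begin{proof}
Write $q=1-p$. By the intermediate value theorem there are $\alpha_0,\alpha_1\in[0,\pi/2]$ with $\alpha_1-\alpha_0=\arccos\theta$ and $p\sin2\alpha_1=q\sin2\alpha_0$. Let $s_b=\sin\alpha_b$, $c_b=\cos\alpha_b$ and $W(1|b)=s_b^2$. The overlap is $\theta$. Moreover,
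\begin{align*}
\Var u&=(ps_1^2+qs_0^2)(pc_1^2+qc_0^2)\\
&=pq(s_1c_0+s_0c_1)^2+(ps_1c_1-qs_0c_0)^2=pq\sin^2(\alpha_0+\alpha_1),
\end{align*}
and $\Cov(x,u)=pq(s_1^2-s_0^2)=pq\sin(\alpha_0+\alpha_1)\sqrt{1-\theta^2}$. Since $u$ is binary, $\E\Var(x|u)=pq-\Cov(x,u)^2/\Var u=pq\theta^2$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $k/n\to t$ and fix $0<t'<t$. There is a measure $\Pi$ on pairs $(x,x')$, of mass $1-o(1)$ and with marginals at most $\mu_1$ and $\mu_2$, such that $\Pi(x_j=1,x'_j=0)\le(\gamma(t')+o(1))\bar x_j$ for all $j$.
\end{lemma}
\begin{proof}
We first reduce correlations under $\mu_1$. For $U\subseteq[n]$ let $\Sigma_U=n^{-2}\sum_{j,l}\Cov(x_j,x_l|x_U)^2$. The quantity $n^{-1}\sum_j\E\Var(x_j|x_U)$ lies in $[0,1/4]$. Adding a uniformly random index to $U$ lowers it by at least $4\E\Sigma_U$ on average, by the last formula in the previous proof. Hence some $U$ with $|U|\le\sqrt n$ has $\E\Sigma_U\le n^{-1/2}$.

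The vector $x_U$ has the same law under $\mu_1$ and $\mu_2$. Discard its values with $\Sigma_U>n^{-1/4}$, which have total probability $o(1)$. It suffices to construct $\Pi$ conditionally on each remaining value and to average. So we may assume that $\mu_1,\mu_2$ are $(k-|U|)$-matching, with means $p_j$, and that $\sum_{j,l}|\Cov(x_j,x_l)|=o(n^2)$.

Let $p_0<1/2$ solve $2\sqrt{p_0(1-p_0)}=t'$, and let $\hat p_j$ be the point of $[p_0,1-p_0]$ nearest to $p_j$. Put
\[
\kappa_j=\sqrt{\frac{1-\hat p_j}{\hat p_j}},\qquad\theta_j=1-\frac{t'}{2\sqrt{\hat p_j(1-\hat p_j)}} .
\]
If $\theta_j=0$, let $W_j$ be the identity channel. Otherwise $\hat p_j=p_j$, and we take $W_j$ from Lemma~\ref{lem:mmse}. Replacing $p_j$ by $\hat p_j$ does not decrease $\kappa_jp_j+\kappa_j^{-1}(1-p_j)$, so $\E L\le t'n$. Also $\Var L=o(n^2)$.

Apply Lemma~\ref{lem:channel}(b) with $\epsilon=(t-t')/3$ and $D=(t'+\epsilon)n$. For $i\in\{1,2\}$ put $J_i(x,u)=\mu_i(x)W(u|x)$ and $\tilde J_i(x,u)=\mu_i(x)\widetilde W(u|x)$. By Chebyshev's inequality, $\|J_i-\tilde J_i\|_1=o(1)$. As $\deg\widetilde W<k-|U|$, the numbers
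\[
\nu(u)=\sum_x\tilde J_i(x,u),\qquad p_j(u)=\sum_xx_j\tilde J_i(x,u)/\nu(u)
\]
do not depend on $i$. (We omit all $u$ with $\nu(u)=0$.) Let $H_i=\min\{J_i,\tilde J_i\}$, and let $\nu_i\le\nu$ be its $u$-marginal. Define
\[
\Pi(x,x')=\sum_uH_1(x,u)H_2(x',u)/\nu(u).
\]
Its marginals are at most $\mu_1$ and $\mu_2$. Its mass is $\sum_u\nu_1\nu_2/\nu\ge\sum_u(\nu_1+\nu_2-\nu)=1-o(1)$.

If $\theta_j=0$, then $x_j=x_j'$ on the support of $\Pi$. Otherwise, because a conditional mean minimizes the squared error,
\begin{align*}
\Pi(x_j=1,x'_j=0)&\le\sum_u\nu(u)p_j(u)(1-p_j(u))\\
&\le\sum_{x,u}\tilde J_1(x,u)\big(x_j-\E_{J_1}[x_j|u_j]\big)^2\le p_j(1-p_j)\theta_j^2+o(1).
\end{align*}
In this case $p_j\ge p_0$ and $(1-p_j)\theta_j^2\le\gamma(t')$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $\gamma=\gamma(t')$. For covering, monotonicity gives $\OPT\le\iprod c{x\vee x'}+f_1(x)+f_2(x')$. Integrating against $\Pi$,
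\[
(1-o(1))\OPT\le(1+\gamma+o(1))\iprod c{\bar x}+\E_{\mu_1}f_1+\E_{\mu_2}f_2\le(1+\gamma+o(1))\LAG_k.
\]
For packing, let $C=|\iprod c{\bar x}|$ and $F=\sum_i\E_{\mu_i}|f_i|$, so that $|\LAG_k|=C+F$. By Assumption~\ref{asp}, $|\iprod cx|+|f_i(x)|\le|\OPT|$ on the support of $\mu_i$. Hence $C+F/2\le|\OPT|$. Using the solution $x\wedge x'$ and integrating against $\Pi$ gives $(1-\gamma)C+F\le(1+o(1))|\OPT|$, since the missing mass costs only $o(1)|\OPT|$. Add these two inequalities with weights $2\gamma/(1+\gamma)$ and $1/(1+\gamma)$.

In both cases we conclude by letting $t'\uparrow t$, as $\gamma$ is continuous.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{app:upper}
An approximate channel occasionally returns a point that is infeasible for some block, and with many blocks we cannot take a union bound. The next lemma removes these errors for all blocks at once.

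\begin{lemma}\label{lem:round}
Consider a covering instance, and let $\rho\ge1$ and $\delta<1$. For each $x$, let $R(\cdot|x)$ be a distribution on $\{u\in\{0,1\}^n:u\ge x\}$ under which $\E\iprod cu\le\rho\iprod cx$. Suppose there are polynomials $\widetilde R(u|\cdot)$ of degree at most $k-\lceil\sqrt n\rceil$, non-negative on $\{0,1\}^n$, with $\sum_u|\widetilde R(u|x)-R(u|x)|\le\delta$ for all $x$. Then $\OPT\le\rho\frac{1+\delta}{1-\delta}\LAG_k$.
\end{lemma}
\begin{proof}
Let $P_u(x)=\widetilde R(u|x)\,N^-(\sum_{j:u_j=0}x_j)$. It has degree at most $k$, so $w(u)=\E_{\mu_i}P_u$ does not depend on $i$. If $x\le u$, then $P_u(x)=\widetilde R(u|x)$. Otherwise $-\widetilde R(u|x)\le P_u(x)\le0=R(u|x)$. Hence $\|w-\mu_1R\|_1\le\delta$, and $\omega=\min\{w_+,\mu_1R\}$ has mass at least $1-\delta$.

For every $i$ we also have $\omega(u)\le\E_{\mu_i}[\widetilde R(u|x)\mathbf 1[x\le u]]$. As $f_i$ is non-negative and non-increasing, $\sum_u\omega(u)f_i(u)\le(1+\delta)\E_{\mu_i}f_i$. Therefore
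\[
(1-\delta)\OPT\le\sum_u\omega(u)\Big(\iprod cu+\sum_if_i(u)\Big)\le\rho\iprod c{\bar x}+(1+\delta)\sum_i\E_{\mu_i}f_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Both $\OPT$ and $\LAG_k$ are continuous in $c$, so assume $c>0$. Fix $0<s<t$ and let $\epsilon=(t-s)/5$. For $\lambda\ge0$ put $\theta_j=\min\{1,\lambda/c_j\}$. Let $W^\lambda$ keep all ones and turn a zero in position $j$ into a one with probability $\theta_j^2$. Its overlaps are the $\theta_j$. With $\kappa_j=1/s$, the function in Lemma~\ref{lem:channel}(b) is
\[
L_\lambda(x)=\sum_j(1-\theta_j)\big(x_j/s+s(1-x_j)\big).
\]

\emph{Cost.} Suppose $L_\lambda(x)\ge sn$. This rearranges to
\[
\sum_{j:x_j=0}\theta_j\le\sum_{j:x_j=1}\frac{1-s^2-\theta_j}{s^2}.
\]
We have $c_j\theta_j\le\lambda$, with equality if $\theta_j<1$. The terms on the right with $\theta_j=1$ are negative. So the expected cost added by $W^\lambda$ is
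\begin{equation}\label{eq:cost}
\sum_{j:x_j=0}c_j\theta_j^2\le\sum_{j:x_j=1,\ \theta_j<1}c_j\frac{\theta_j(1-s^2-\theta_j)}{s^2}\le\frac{(1-s^2)^2}{4s^2}\iprod cx .
\end{equation}

\emph{Choice of $\lambda$.} Let $M=\lceil1/(\epsilon s)\rceil$. Choose $\lambda_0\ge\dots\ge\lambda_M=0$ so that $\sum_j(1-\theta_j)=mn/M$ at $\lambda_m$, and write $L_m=L_{\lambda_m}$. Then $L_0=0$, $L_M\ge sn$ and $0\le L_m-L_{m-1}\le\epsilon n$.

Estimate all the sums $L_m(x)$ from $\lceil\sqrt n\rceil$ independent uniform indices $j$. Let $\hat m$ be the first $m$ whose estimate is at least $(s+\epsilon)n$, or $M$ if there is none. With probability $1-o(1)$, uniformly in $x$, all estimates are within $\epsilon n$ of the truth. In that case $m=\hat m$ satisfies
\begin{equation}\label{eq:window}
sn\le L_m(x)\le(s+3\epsilon)n.
\end{equation}
The function $Q_m(x)=\Pr[\hat m=m]$ is a polynomial of degree at most $\lceil\sqrt n\rceil$, since it is an average of functions of that many bits.

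\emph{Rounding.} Let $\widetilde W_m$ be given by Lemma~\ref{lem:channel}(b) for $W^{\lambda_m}$ and $D=(s+3\epsilon)n$, and set $\widetilde R=\sum_mQ_m\widetilde W_m$. Its degree is at most $(s+4\epsilon)n+\lceil\sqrt n\rceil\le k-\lceil\sqrt n\rceil$ for large $n$. Let $R$ draw $\hat m$, apply $W^{\lambda_{\hat m}}$ if (\ref{eq:window}) holds, and return $x$ otherwise. By (\ref{eq:cost}), Lemma~\ref{lem:round} applies with $\rho=\rho(s)$ and $\delta=o(1)$. Let $s\uparrow t$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
Let $u_j=1$ exactly when $\bar x_j>1/(n+1)$. Then $\iprod cu\le(n+1)\iprod c{\bar x}$. Also $\mu_i(x\le u)\ge1/(n+1)$, so $f_i(u)\le(n+1)\E_{\mu_i}f_i$. Thus $\Gamma(n,k)\le n+1$.

Now let $s=\lfloor k^2/(Cn)\rfloor$ for a large constant $C$. We may assume $s\ge1$ and $c_1\ge\dots\ge c_n$. Obtain $u(x)$ from $x$ by setting to one all coordinates after the $s$-th one of $x$; if $|x|<s$, let $u(x)=x$. Each changed coordinate costs at most $\iprod cx/s$, so $\iprod c{u(x)}\le(1+n/s)\iprod cx$.

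We use two published results. For $s\le n/2$, the positions of the $s$ smallest values of a function on $[n]$ can be found with probability at least $3/4$ using $O(\sqrt{sn})$ quantum queries \cite[Theorem~6 and Remark~1]{DHHM}. Each output probability of an algorithm making $q$ quantum queries to $x$ is a polynomial in $x$ of degree at most $2q$~\cite{BBCMW}.

Apply the first result to $j\mapsto j+n(1-x_j)$ and read the $s$ bits found. These determine $u(x)$. By the second result, the output probabilities $\widetilde R(u|x)$ have degree $O(\sqrt{sn})\le k-\lceil\sqrt n\rceil$. Lemma~\ref{lem:round} with $\delta=1/2$ gives $\Gamma(n,k)\le3(1+n/s)=O(n^2/k^2)$.
\end{proof}

\section{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

\subsection{The instance.}
Fix an integer $1\le B<n$. The instance $I(n,B)$ minimizes $|x|$ and has one block $\sum_{j\in T}x_j\ge1$ for each $T\subseteq[n]$ of size $n-B$. Its optimum is $B+1$.

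Fix one such $T$. The \emph{type} of $x$ is $(a,b)=(\sum_{j\in T}x_j,\sum_{j\notin T}x_j)$. Call $\psi:\{0,1\}^n\to\mathbb R$ \emph{$k$-null} if it is orthogonal to all polynomials of degree at most $k$. For example, $\chi P$ is $k$-null if $\deg P<n-k$.

Given numbers $m_v\ge0$, not all zero, put $m(x)=m_{|x|}/\binom n{|x|}$. Call $m$ \emph{admissible} if some $k$-null $\psi$ satisfies $|\psi|\le m$ everywhere and $\psi=m$ where $a=0$. Then $m-\psi$ is non-negative, is supported on points feasible for block $T$, and has the same moments as $m$ up to degree $k$. By symmetry every block has such a function. After normalizing, (\ref{primal}) gives
\begin{equation}\label{eq:mean}
\LAG_k\le\frac{\sum_vv\,m_v}{\sum_vm_v}.
\end{equation}

\begin{lemma}\label{lem:sweep}
Let $m_v=0$ for $v<w_0$. For $w_0\le w\le B$, let $\psi_w$ be a $k$-null function of the type that equals $1/\binom nw$ at type $(0,w)$ and vanishes at all other types with $a+b\le w$. If
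\begin{equation}\label{eq:sweep}
\sum_{w<|x|}m_w\,|\psi_w(x)|\le m(x)/2\qquad\text{for all }x,
\end{equation}
then $m$ is admissible.
\end{lemma}
\begin{proof}
Define recursively $\alpha_w=m_w-\binom nw\sum_{w'<w}\alpha_{w'}\psi_{w'}(0,w)$, and let $\psi=\sum_w\alpha_w\psi_w$. By construction $\psi=m$ where $a=0$. Induction with (\ref{eq:sweep}) gives $|\alpha_w|\le2m_w$. Where $a\ge1$ only the terms with $w<|x|$ contribute, so $|\psi|\le m$.
\end{proof}

\subsection{The exact constant.}

\begin{lemma}\label{lem:G}
Fix $\epsilon>0$ and let $\epsilon n\le w\le n/2$. For large $n$ there is a symmetric polynomial $G_w$ of degree at most $n-2\sqrt{w(n-w)}+\epsilon n+1$ such that $G_w(x)=1/\binom nw$ if $|x|=w$, and $|G_w(x)|=O(n)/\binom n{|x|}$ for all $x$.
\end{lemma}
\begin{proof}
Define $r\in[0,1)$ by $\frac{1-r}{1+r}=\sqrt{w/(n-w)}$; it is bounded away from $1$. Let
\[
g_x(z)=\prod_{j=1}^n\frac{(1+r\sigma_jz)^2}{2+2r^2}.
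\]
On the unit circle, $|g_x(z)|=q^{|x|}(1-q)^{n-|x|}$ with $q=q(z)=|1-rz|^2/(2+2r^2)$. In particular $\sum_x|g_x(z)|=1$, so $\sum_x|\Lambda g_x|=O(1)$. By symmetry, $|\Lambda g_x|=O(1)/\binom n{|x|}$.

Let $|x|=w$. Since $q(1)=w/n$, the modulus of $g_x$ on the circle is largest at $z=1$. Also $\binom nwg_x(1)\ge1/(n+1)$, because $w$ is the mode of the binomial distribution with mean $w$. The logarithmic derivative of $g_x$ at $1$ is
\[
\ell=(n-w)\frac{2r}{1+r}-w\frac{2r}{1-r}=n-2\sqrt{w(n-w)}.
\]
Lemma~\ref{lem:filter} with $d=\lceil\ell\rceil$ gives $\Lambda g_x=(1+o(1))g_x(1)$. Take $G_w$ to be the appropriate multiple of $x\mapsto\Lambda g_x$.
\end{proof}

\begin{lemma}\label{lem:D}
For integers $B\ge1$ and $0\le w\le B$ there is a univariate polynomial $D_w$ that vanishes at $0,\dots,w-1$, equals $1$ at $w$, and satisfies $|D_w|\le B+1$ on $\{0,\dots,B\}$. Its degree is at most $2\sqrt{w(B-w)+B}$ if $w\le B/2$, and at most $B$ otherwise.
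\end{lemma}
\begin{proof}
If $w>B/2$, interpolate the indicator of $w$. Otherwise let $M=B-2w$. We use the Hahn polynomials $Q_r(i)=Q_r(i;w,w,M)$, $0\le r\le M$; see \cite[Section~9.5]{KLS}. They have degree $r$, satisfy $Q_r(0)=1$, and are orthogonal on $\{0,\dots,M\}$ for the weight $\omega(i)=\binom{w+i}w\binom{B-w-i}w$. Their squared norms $h_r$ satisfy
\[
\frac{h_{r-1}}{h_r}=\frac{(J+w)(B-w+1-J)(2J+1)}{(J-w)(B-w+1+J)(2J-1)},\qquad J=r+w .
\]
Expanding shows that this ratio exceeds $1$ only if $J^2<w(B-w)+(B+1)/2$. Let $r$ be the smallest minimizer of $h_r$. Then $(r+w)^2\le w(B-w)+B$; this is also true if $r=0$.

The square matrix with entries $\sqrt{\omega(i)/h_l}\,Q_l(i)$ is orthogonal. Hence $\sum_l\omega(0)/h_l=1$, and so $h_r/\omega(0)\le M+1$. Put
\[
D_w(b)=\binom bw\binom{B-b}wQ_r(b-w)^2/\omega(0).
\]
It has degree $2(r+w)$ and the required values at $0,\dots,w$. Its values on $\{0,\dots,B\}$ are non-negative and sum to $h_r/\omega(0)$.
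\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $0<p\le\beta\le1/2$. For $0<q\le\beta$ put
\[
\Phi(q)=2\sqrt{q(1-q)}-\begin{cases}2\sqrt{q(\beta-q)}&\text{if }q\le\beta/2,\\ \beta&\text{if }q\ge\beta/2.\end{cases}
\]
The function $\Phi$ is continuous and increasing. Indeed, on the first range it equals $2\sqrt q(1-\beta)/(\sqrt{1-q}+\sqrt{\beta-q})$. We claim that
\begin{equation}\label{eq:claim}
t<\Phi(p)\quad\Longrightarrow\quad\liminf\Gamma(n,k)\ge\beta/p.
\end{equation}
Let $B=\lfloor\beta n\rfloor$ and $w_0=\lfloor pn\rfloor$. Set $m_{w_0}=1$, $m_v=n^{-3}$ for $v>w_0$, and $m_v=0$ otherwise. For $w_0\le w\le B$ let
\[
\psi_w(x)=(-1)^w\chi(x)\,G_w(x)\,D_w(b)\,N(|x|-w).
\]
The last three factors have total degree at most $n-\Phi(p)n+\epsilon n+o(n)$, uniformly in $w$. For small $\epsilon$ this is less than $n-k$, so $\psi_w$ is $k$-null. It vanishes unless $b\ge w$, and it equals $1/\binom nw$ at type $(0,w)$. For $|x|>w$ we have $|\psi_w(x)|=O(n^{-8})/\binom n{|x|}$. Thus (\ref{eq:sweep}) holds for large $n$. By (\ref{eq:mean}), $\LAG_k\le w_0+1/n$ for $I(n,B)$, which proves (\ref{eq:claim}).

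Suppose $t<s\le\sqrt2-1$. Take $p=s^2/(1+s^2)$ and $\beta=(1+s^2)/4$. Then $\beta/p=\rho(s)\ge2$ and
\[
\Phi(p)=\frac{2s}{1+s^2}-\frac{s(1-s^2)}{1+s^2}=s .
\]
Letting $s\downarrow t$ gives $\liminf\Gamma(n,k)\ge\rho(t)$.

If $t=\sqrt2-1$, take $s$ slightly above $t$, the same $p$, and $\beta=s(1-s^2)/(1+s^2)$. Then $\Phi(p)=s$ again, and $\beta/p=1/s-s\to2=\rho(t)$ as $s\downarrow t$. Part (b) completes the proof.
\end{proof}

\subsection{All levels.}

\begin{lemma}\label{lem:base}
Let $n=2B$ be large and $k=\lfloor\sqrt{n/20}\rfloor$. There is an admissible $m$ for which the right side of (\ref{eq:mean}) is at most an absolute constant $C_0$.
\end{lemma}
\begin{proof}
Let $m_v=v^{-3}$ for $w_0\le v\le n$, where $w_0$ is a large constant, and $m_v=0$ otherwise. The right side of (\ref{eq:mean}) is then bounded. Let $U_{a,b}$ be the uniform distribution on type $(a,b)$, and let $h(a,b)=\binom Ba\binom Bb/\binom n{a+b}$. The mean under $U_{a,b}$ of a polynomial of degree at most $k$ is a polynomial of degree at most $k$ in $(a,b)$. We construct the functions of Lemma~\ref{lem:sweep} in two ranges.

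\emph{Range $w>B/10$.} Let $\psi_w=h(0,w)\sum_{a=0}^{k+1}(-1)^a\binom{k+1}aU_{a,w}$. This is a finite difference of order $k+1$, so it is $k$-null. At type $(a,w)$ with $a\ge1$ and $v=a+w$,
\[
\binom nv|\psi_w|=\frac{\binom{k+1}a\binom n{w+a}}{\binom Ba\binom nw}\le\Big(\frac{2(k+1)}w\Big)^a=O(n^{-1/2}).
\]
At a given $x$ only $w=b$ contributes, and $m_w\le20^3m_v$. So this range contributes at most $m(x)/4$ to (\ref{eq:sweep}).

\emph{Range $w\le B/10$.} Let $E=\{0,1,4,\dots,k^2\}\cup\{2,3,5\}$ and
\[
\psi_w=h(0,w)\Big(U_{0,w}-\sum_{r\in E}\lambda_rU_{w+r,2w+r}\Big),\qquad\lambda_r=\prod_{r'\in E\setminus\{r\}}\frac{w+r'}{r'-r}.
\]
It is $k$-null by Lagrange interpolation on the line $b=w+a$.

Since $\prod_{l\ge1}(1+w/l^2)\le e^{\pi\sqrt w}$, we have $\prod_{r'\in E}(w+r')\le(w+5)^4k!^2e^{\pi\sqrt w}$. Next, $\prod_{r'\ne r}|r'-r|=\Omega(k!^2(1+r)^3)$. For $r=j^2$ this holds because the other squares contribute at least $(k-j)!(k+j)!/2\ge k!^2/2$. For $r\in\{2,3,5\}$ it holds because $\prod_{l\ge1}|1-r/l^2|>0$. With $v=3w+2r\le3(w+r)\le3w(1+r)$, we obtain
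\[
|\lambda_r|=O\big(w^7e^{\pi\sqrt w}v^{-4}\big).
\]
On the line $a+b=v$ the numbers $h(a,b)$ sum to one and are largest where $|a-b|\le1$. Such a point is reached from $(w+r,2w+r)$ in $\lfloor w/2\rfloor$ steps. Along the way $b\le2a$ and $b\le3B/10$, so
\[
\frac{h(a,b)}{h(a+1,b-1)}=\frac{a+1}b\cdot\frac{B-b+1}{B-a}\ge\frac13 .
\]
Hence $h(w+r,2w+r)\ge3^{-w/2}/(v+1)$, while $h(0,w)\le2^{-w}$. Altogether, for $|x|>w$,
\[
|\psi_w(x)|=O\big(w^7e^{\pi\sqrt w}(3/4)^{w/2}\big)\,m(x).
\]
These coefficients are summable in $w$. For large $w_0$ this range also contributes at most $m(x)/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Let $n'$ be the largest even integer not exceeding $\min\{n,n^2/(320k^2)\}$. Since $\Gamma\ge1$, we may assume that $n'$ is large. Form $s=\lfloor n/n'\rfloor\ge n/(2n')$ disjoint groups of $n'$ variables, with unit costs. The other variables appear in no constraint and are set to zero.

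For each choice of $\lceil s/2\rceil$ groups and of half the variables in each of them, add a block requiring at least one chosen variable to be one. A feasible point has more than $n'/2$ ones in more than $s/2$ groups. So $\OPT\ge sn'/4$.

Let $m$ be given by Lemma~\ref{lem:base} in dimension $n'$, scaled to mass one. For a block, let $\Psi$ be the tensor product of the corresponding functions $\psi$ on the chosen groups and of $m$ on the other groups. Then $|\Psi|\le m^{\otimes s}$, and $\Psi=m^{\otimes s}$ on the points that violate the block. A monomial of degree at most $k$ has degree at most $2k/s\le\sqrt{n'/20}$ in some chosen group, so $\Psi$ is $k$-null. The distributions $m^{\otimes s}-\Psi$ therefore show that $\LAG_k\le C_0s$. Hence $\Gamma(n,k)\ge n'/(4C_0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
By increasing $C$ we may assume that $n$ is large.

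\subsection{Zero gap.}
Let $s=n-k\le n/5$. Call $x$ \emph{light} if $|x|\le s$ and \emph{heavy} otherwise.

\begin{lemma}\label{lem:exact}
There are polynomials $P_u$ of degree at most $k-1$, one for each light $u$, such that $P_u(x)=\mathbf 1[x=u]$ for light $x$, while $P_u(x)\ge0$ and $\sum_uP_u(x)\le1$ for heavy $x$.
\end{lemma}
\begin{proof}
For $0\le w\le s$ let $E_w(v)=D_w(v)N(v-w)$, with $D_w$ from Lemma~\ref{lem:D} for $B=n$. Its degree is at most $2\sqrt{s(n-s)+n}+O(\sqrt n\log n)\le k-1$, because $2\sqrt{s(n-s)}\le4n/5$. On $\{0,\dots,n\}$ we have $|E_w(v)-\mathbf 1[v=w]|\le n^{-8}$.

So the matrix $(E_w(v))_{w,v\le s}$ has an inverse whose absolute row sums are at most $2$. This inverse yields linear combinations $E'_w$ with $E'_w(v)=\mathbf 1[v=w]$ for $v\le s$ and $|E'_w(v)|\le2n^{-8}$ for $v>s$. Let
\[
H_w=E'_w+n^{-2}\Big(1-\sum_{w'\le s}E'_{w'}\Big).
\]
Then $H_w(v)=\mathbf 1[v=w]$ for $v\le s$, and $0\le H_w(v)\le2n^{-2}$ for $v>s$. In particular $H_w(v)=\binom vwR_w(v)$ for some polynomial $R_w$. For $|u|=w$ put $P_u(x)=R_w(|x|)\prod_{j:u_j=1}x_j$. The claims follow, since $\sum_{|u|=w}P_u(x)=H_w(|x|)$.
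\end{proof}

Let $\ell(x)=\iprod cx-\OPT$. As each $f_i$ takes only the values $0$ and $\infty$, we must show that $\E_{\mu_1}\ell\ge0$.

Let $z$ be a heavy point in the support of some $\mu_i$. The polynomial $\prod_{j:z_j=0}(1-x_j)$ has degree less than $k$ and positive mean. So every $\mu_{i'}$ charges a point $x\le z$. By monotonicity $z$ is feasible for all blocks, and thus $\ell(z)\ge0$.

Let $\mathcal U$ be the set of light $u$ with $\ell(u)<0$. Each $u\in\mathcal U$ is infeasible for some block $i$, so $\ell P_u\ge0$ on the support of that $\mu_i$. Since $\deg(\ell P_u)\le k$, we get $\E_{\mu_1}[\ell P_u]\ge0$. Finally, $\ell\cdot(1-\sum_{u\in\mathcal U}P_u)\ge0$ on the support of $\mu_1$. Adding these inequalities gives $\E_{\mu_1}\ell\ge0$.\qed

\subsection{Positive gap.}
Consider $I(n,B)$ with $B=\lceil n/3\rceil$, and put $A=|T|=n-B$. For a uniformly random injection $\iota:[n]\setminus T\to T$, let
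\[
H(x)=\E_\iota\prod_{j\notin T}(x_j-x_{\iota(j)}).
\]
Let $x$ have type $(a,b)$ and $v=a+b$. Then $H(x)=0$ unless $B\le v\le A$, and $H=1$ at type $(0,B)$. For $B\le v\le A$, the product is non-zero with probability $\binom{A-B}{v-B}/\binom Aa$. As $v-B\le a\le v$, we have $\binom Aa\ge\min\{\binom A{v-B},\binom Av\}$. Expanding the binomial coefficients gives
\[
\binom nv|H(x)|\le\binom nB\frac{\max\{\binom Av,\binom A{n-v}\}}{\binom AB}\le\binom nB,
\]
where the last step uses $v,n-v\ge B\ge A/2$.

Let $m_B=1$, $m_v=n^{-3}$ for $v>B$, and $m_v=0$ otherwise. The function $\psi=(-1)^B\chi HN(|x|-B)/\binom nB$ satisfies $|\psi|\le m$, and $\psi=m$ where $a=0$. It is $k$-null because $B+\deg N<n-k$. By (\ref{eq:mean}), $\LAG_k\le B+1/n<\OPT$.\qed

\section{Proof of Theorem~\ref{thm:tree} and Proposition~\ref{prop:pack}}\label{app:tree}
Let $W$ be the channel that keeps all zeros and turns each one into a zero with probability $\theta^2$. All its overlaps equal $\theta$.

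\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $\epsilon=2\sqrt{\ln(2\tau n)/n}$ and $\theta=1-(k-1)/n+\epsilon$. If $\theta\ge1$, any coupling works. Otherwise let $u^{(i)}$ be the output of $W$ on the shared variables of $x^{(i)}\sim\mu_i$. For each edge $(i,j)$ take a maximal coupling of the laws $\nu_i,\nu_j$ of $u^{(i)},u^{(j)}$ on $\CQ_{ij}$. Sampling outwards from a root of the tree glues these into one joint distribution of all $(x^{(i)},u^{(i)})$.

Let $v\in\CQ_{ij}$ with $\bar x_v>0$. In a maximal coupling,
\[
\Pr[u^{(i)}_v=1,u^{(j)}_v=0]\le\sum_{u:u_v=1}(\nu_i(u)-\nu_j(u))_+ .
\]
The right side is $(1-\theta^2)\bar x_v$ times the total variation distance between the two output laws on $\CQ_{ij}\setminus\{v\}$, conditioned on $x_v=1$. The conditioned inputs are $(k-1)$-matching. By Lemma~\ref{lem:channel}(a), that distance is at most $2e^{-\epsilon^2n/4}=1/(\tau n)$.

The bags containing $v$ form a subtree with fewer than $\tau$ edges. Orient it away from one bag. If $u_v=1$ in that bag but not in all of them, then the above event occurs on some oriented edge. Therefore
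\[
\E\min_ix_v^{(i)}\ge\E\min_iu_v^{(i)}\ge(1-\theta^2)(1-1/n)\bar x_v\ge(1-\xi)\bar x_v .
\]

For packing, give each shared variable the minimum of its copies. For covering, give it the maximum. In both cases keep the other variables; the result is feasible. The packing bound follows at once. For covering, if $v$ has $\tau_v\le\tau$ copies, then $\max_ix^{(i)}_v\le\sum_ix_v^{(i)}-(\tau_v-1)\min_ix_v^{(i)}$. The right side has mean at most $(1+(\tau-1)\xi)\bar x_v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
Let $\theta=1-k/n+n^{-1/4}$. By Lemma~\ref{lem:channel}(a), each $\mu_iW$ is within total variation distance $\delta=o(1)$ of $\mu_1W$. Let $C=|\iprod c{\bar x}|$ and $F=\sum_i\E_{\mu_i}|f_i|$.

All outputs are feasible by Assumption~\ref{asp}, and $|f_i|$ is non-increasing on the feasible set. Hence $\E_{\mu_1W}|f_i|\ge\E_{\mu_i}|f_i|-\delta|f_i(0)|$. Since $\sum_i|f_i(0)|\le|\OPT|$, a solution drawn from $\mu_1W$ gives
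\[
(1-\theta^2)C+F\le(1+\delta)|\OPT|.
\]
A solution drawn from $\mu_i$, for a uniformly random $i$, gives $C+F/Z\le|\OPT|$. Add these two inequalities with weights $(Z-1)/(Z-1+\theta^2)$ and $Z\theta^2/(Z-1+\theta^2)$. The left side becomes $C+F=|\LAG_k|$, and the claim follows.
\end{proof}

\end{document}
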